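\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,fullpage}

\newcommand{\nums}{{\mathbb N}}
\newcommand{\ints}{{\mathbb Z}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\strs}{{\{0,1\}^*}}
\newcommand{\seqs}{{\bf C}}
\newcommand{\prefeq}{\sqsubseteq}
\newcommand{\pref}{\sqsubset}
\newcommand{\Km}{{\mathit{Km}}}
\newcommand{\KM}{{\mathit{KM}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{myproof}[1][Proof]{\noindent{\bf #1.}}{\hfill $\Box$\par\bigskip}

\title{Gales and monotone codes are not equivalent for defining partial randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that for every computable $0<s<1$, a constructive $s$-gale succeeds on a sequence whose $n$-bit prefixes have monotone complexity exceeding $sn$ by an amount that tends to infinity. Thus the Levin--Schnorr theorem fails at these exponents. More generally, take any positive, atomless, computable probability measure and any computable gauge $\varphi$ with $\varphi(t)/t$ nonincreasing. Then constructive supergales and monotone codes define the same random sequences if and only if $\varphi(t)=\Theta(t)$. For all the other gauges, monotone complexity defines a notion strictly between strong and Solovay partial randomness.
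\end{abstract}

\section{Introduction}

One can show that a sequence is not random either by betting on it or by compressing it. For Martin-L\"of randomness the choice does not matter: constructive martingales, constructive supermartingales, prefix codes and monotone codes all detect the same sequences \cite{Schnorr71,Schnorr73,Levin,DH}. Lutz's $s$-gales and $s$-supergales \cite{Lutz} bet at odds that worsen as the exponent $s$ decreases from $1$. The constructive dimension of a sequence is the critical exponent at which winning becomes impossible.

If the exponent may be raised slightly, the choice still does not matter. Mayordomo \cite{Mayordomo} characterized constructive dimension by compression. Hitchcock \cite{Hitchcock} showed that gales can replace supergales, and Fenner \cite{Fenner} proved this for every well-balanced measure $\nu$. Fenner's proof passes through a code. He shows that the strings $w$ at which a $\nu$-$s$-supergale exceeds $2^i$ satisfy $\sum\nu(w)^{s'}=O(2^{-i})$ for $s'>s$, which is a Kraft inequality. The increase from $s$ to $s'$ pays for summing over all lengths.

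For prefix codes some such increase is necessary. At a fixed exponent, prefix complexity gives the weak and Solovay notions of partial randomness studied by Tadaki \cite{Tadaki}, while supergales give the strong notion of Calude, Staiger and Terwijn \cite{CST} (see also \cite{HHSY}). Reimann and Stephan \cite{RS} proved that these three notions differ for rational $0<s<1$. A monotone code, however, need not pay separately for each length, because a string can share code space with its extensions. Monotone codes are therefore the natural candidate for an exact counterpart to betting, as they are at $s=1$ by the Levin--Schnorr theorem. We know of no earlier result that decides whether they are.

We prove that they are not, even if the gambler must use a gale (Theorem~\ref{thm:main}). The result holds for every positive, atomless, computable measure, and so for all of Fenner's well-balanced and weakly balanced measures. It also holds when $t^s$ is replaced by any computable gauge $\varphi(t)$ for which $\varphi(t)/t$ increases to infinity as $t\to0$, however slowly. In the other direction, we show that monotone codes detect every sequence that fails a Solovay test (Theorem~\ref{thm:solovay}). For the same measures and gauges, they detect some other sequences as well (Theorem~\ref{thm:strict}). Monotone complexity thus adds a new level to the Reimann--Stephan hierarchy.

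The closest earlier result is G\'acs's theorem \cite{Gacs}, sharpened by Day \cite{Day}, that monotone complexity can exceed a priori complexity by an unbounded amount. This provides strings at which the code falls behind the gambler. It does not separate the randomness notions, because to detect a sequence the code need only do well on infinitely many prefixes of its own choosing. Our proof uses G\'acs's idea of forcing a code to hold reserves at increasingly coarse scales, as explained in \cite{SUV}. The additional work is to defeat the code at every prefix while the target code lengths are fixed in advance.

Our separation comes with no explicit rate, and it can fail for measures with atoms. We return to both points in the last section.

\section{Preliminaries}

We follow the notation of \cite{Lutz,Fenner} and refer to \cite{DH,SUV} for background. We write $\strs$ for the binary strings, $\lambda$ for the empty string, and $\seqs$ for the infinite binary sequences. The prefix and proper prefix relations are $\prefeq$ and $\pref$. A string $v$ \emph{extends} $u$, or is \emph{above} $u$, if $u\prefeq v$. A \emph{prefix set} is a set of pairwise incomparable strings. Let $[w]=\{z\in\seqs\mid w\pref z\}$. A set $U$ of strings \emph{covers} the set $\bigcup_{u\in U}[u]$. Limits and $O(1)$ terms \emph{along $z$} refer to the prefixes $w$ of $z$. Logarithms are binary.

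For a measure $\nu$ on $\seqs$ we write $\nu(w)$ for $\nu([w])$. The uniform measure is $\mu$. We call $\nu$ \emph{positive} if $\nu(w)>0$ for all $w$. By compactness, $\nu$ is atomless iff $\nu(w)\to0$ as $|w|\to\infty$.

A \emph{gauge} is a computable nondecreasing function $\varphi\colon(0,1]\to(0,\infty)$ such that $\varphi(t)/t$ is nonincreasing and $\lim_{t\to0}\varphi(t)=0$. It is \emph{linear} if $\varphi(t)/t$ is bounded, and \emph{nonlinear} otherwise. For example, $t\log(4/t)$ is a nonlinear gauge, as is $t^s$ for computable $0<s<1$.

Fix a positive computable probability measure $\nu$ and a gauge $\varphi$. A \emph{$\nu$-$\varphi$-supergale} is a function $d\colon\strs\to[0,\infty)$ with
\[ \varphi(\nu(w))\,d(w)\geq\varphi(\nu(w0))\,d(w0)+\varphi(\nu(w1))\,d(w1) \]
for all $w$. It is a \emph{$\nu$-$\varphi$-gale} if equality always holds. The gauge $t^s$ gives the $\nu$-$s$-gales, which are called $s$-gales when $\nu=\mu$. We call $d$ \emph{constructive} if it is lower semicomputable, and $d$ \emph{succeeds on $z$} if it is unbounded along $z$.

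A \emph{monotone code} is a computably enumerable (c.e.) set of pairs $(p,w)$ of strings such that, for any two of its pairs $(p,w)$ and $(p',w')$, if $p$ and $p'$ are comparable then so are $w$ and $w'$. Fix an optimal monotone code. The \emph{monotone complexity} $\Km(u)$ is the least $|p|$ such that the code contains a pair $(p,w)$ with $u\prefeq w$. Prefix complexity is denoted by $K$. On any prefix set, both $2^{-\Km}$ and $2^{-K}$ sum to at most $1$.

To keep code words apart from the strings they describe, we call a cylinder $[p]$ in the space of code words a \emph{cell} of \emph{rank} $|p|$. Cells are always measured by $\mu$.

We use the Kraft--Chaitin theorem in the following form. Let $E$ be a union of cells of rank $r$. Given integers $\ell_1,\ell_2,\ldots\geq r$ one at a time, we can effectively choose disjoint cells of these ranks inside $E$ for as long as $\sum2^{-\ell_i}\leq\mu(E)$. (This follows from the usual case $r=0$ by first requesting as many cells of rank $r$ as lie outside $E$, and renaming.) A standard consequence is that if $\ell\colon\strs\to\ints$ is computable and $2^{-\ell}$ has a finite sum on a c.e.\ set, then $K\leq\ell+O(1)$ on that set.

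\begin{definition}\label{def:notions}
Let $f(w)=-\log\varphi(\nu(w))$. With respect to $\nu$ and $\varphi$, a sequence $z$ is
\begin{enumerate}
\item[(a)] \emph{strongly random} if no constructive $\nu$-$\varphi$-supergale succeeds on $z$;
\item[(b)] \emph{$\Km$-random} if $\Km(w)\geq f(w)-O(1)$ along $z$;
\item[(c)] \emph{Solovay random} if $K(w)-f(w)\to\infty$ along $z$;
\item[(d)] \emph{weakly random} if $K(w)\geq f(w)-O(1)$ along $z$.
\end{enumerate}
\end{definition}

Notions (a), (c) and (d) are often defined by equivalent tests \cite{Tadaki,CST,RS,HHSY}. Condition (a) says that $\KM(w)\geq f(w)-O(1)$ along $z$, where $\KM$ is a priori complexity. Since $\KM\leq\Km+O(1)$, it implies (b).

\begin{theorem}[Levin, Schnorr, Chaitin; see \cite{DH,SUV}]\label{thm:classical}
Let $\nu$ be a positive computable probability measure and let $\varphi$ be a linear gauge. Then each of (a)--(d) is equivalent to Martin-L\"of randomness with respect to $\nu$.
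\end{theorem}

\section{Main Result}

Does the equivalence of (a) and (b) survive for any nonlinear gauge? For atomless measures it does not.

\begin{theorem}\label{thm:main}
Let $\nu$ be a positive, atomless, computable probability measure, and let $\varphi$ be a nonlinear gauge. There is a constructive $\nu$-$\varphi$-gale that succeeds on a sequence $z$ along which
\[ \Km(w)+\log\varphi(\nu(w))\to\infty. \]
\end{theorem}

We first isolate the properties of $\nu$ and $\varphi$ that the proof uses.

\begin{definition}
A \emph{threshold} for $\nu$ is a computable function $\ell\colon\strs\to\ints$ such that $c=2^{-\ell}$ has the following properties. Both $c(w)$ and $\nu(w)/c(w)$ tend to $0$ as $|w|\to\infty$, and for some integer $\Gamma\geq1$,
\begin{equation}\label{eqn:threshold}
c(v)\leq\Gamma c(u)\quad\mbox{and}\quad\frac{\nu(v)}{c(v)}\leq\Gamma\,\frac{\nu(u)}{c(u)}\qquad\mbox{whenever }u\prefeq v.
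\end{equation}
The \emph{weight} of a set $U$ of strings is $c(U)=\sum_{u\in U}c(u)$.
\end{definition}

Under the hypotheses of Theorem~\ref{thm:main}, every computable integer-valued function $\ell=f+O(1)$ is a threshold. It remains a threshold if $\nu$ is changed by a bounded factor. Having chosen $\ell$, we may therefore assume in all calculations with thresholds that the values of $\nu$ are exactly computable rationals. To arrange this, replace the conditional probabilities at each depth $n$ by rational ones with relative error at most $2^{-n-2}$.

For a threshold $\ell$, put
\[ \eps(n)=\Gamma\max_{|w|=n}\max\{\nu(w),\,c(w),\,\nu(w)/c(w)\}. \]
This function is computable, tends to $0$, and bounds all three quantities for every $w$ with $|w|\geq n$. We need two estimates.
\begin{enumerate}
\item[(E1)] A set of extensions of $v$ that covers measure at least $\nu(v)/4$ has weight at least $c(v)/(4\Gamma)$.
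\item[(E2)] The strings $w$ with $|w|\geq n$ and $\Km(w)\leq\ell(w)+j$ cover a set of $\nu$-measure at most $2^j\eps(n)$. The same holds with $K$ in place of $\Km$.
\end{enumerate}
The first follows from (\ref{eqn:threshold}). For the second, the minimal such strings form a prefix set, so their weight is at most $2^j$.

Fix an enumeration of the optimal monotone code, with finitely many pairs enumerated by each time. At a given time we use the following terms, all of which are decidable.
\begin{itemize}
\item A string $u$ is \emph{coded} if a pair $(p,w)$ with $u\prefeq w$ and $|p|\leq\ell(u)$ has appeared.
\item A string $v$ is \emph{dead} if the coded strings cover at least half of the $\nu$-measure of $[v]$.
\item A string $w$ \emph{touches} a cell $I$ if a pair $(p,w)$ with $[p]\cap I\neq\emptyset$ has appeared.
\item A string $u$ \emph{owns} $I$ if some extension of $u$ touches $I$ and no string incomparable with $u$ does.
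\end{itemize}
The first three properties are permanent, but ownership can be lost. The definitions give the following facts.
\begin{enumerate}
\item[(O1)] A coded string $u$ owns a cell of rank $\ell(u)$. A cell owned by $u$ is also owned by every prefix of $u$.
\item[(O2)] Suppose that $u$ owns $I$ at time $t$, and that $y$ owns a cell $J\subseteq I$ at a time $t'\leq t$. Then $u$ and $y$ are comparable. If $u\prefeq y$, then $u$ owns $I$ at all times from $t'$ to $t$.
\end{enumerate}
Indeed, in (O2) an extension of $y$ touches $I$ from time $t'$ on, and no string incomparable with $u$ touches $I$ up to time $t$.

The gale will be assembled from \emph{deposits}, each of which places a positive rational amount at a string. Deposits are made by routines that watch the enumeration. Time advances only while a routine waits.

The idea is as follows. Once we have deposited $c(v)$ above $v$, the code must kill $v$, and for this it needs comparatively large cells. We never start new work above a string that owns such a cell. These cells are therefore almost entirely additional to the space that our earlier work forced the code to use. Each level of recursion then adds a constant to the code's cost per unit deposited. This constant is
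\[ \gamma=\frac1{64\Gamma}. \]

\begin{lemma}\label{lem:routine}
Let $\ell$ be a threshold. From $k,r\in\nums$, a string $x$ and a rational $a>0$, we can compute a number $R=R(k,x,a,r)\geq r$ and a routine $P(k,x,a,r)$, uniformly in $\ell$ and $\Gamma$. Every run of the routine, whenever it is started, has the following properties.
\begin{enumerate}
\item It makes finitely many deposits, all above $x$, with total $\beta\leq a$.
\item If it halts, then $\beta\geq a/(k+1)$. If moreover $x$ is not dead at that time, then the run has a trace of measure at least $\gamma k\beta$. Here a \emph{trace} is a union of cells with ranks in $[r,R]$, each owned by $x$ at some time during the run.
\item If it does not halt, then $\gamma(k-1)\beta\leq2$, and there is a string $v$ with $x\pref v$ that never dies and above which the run deposits at least $c(v)$.
\end{enumerate}
\end{lemma}

\begin{myproof}
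For $k=0$, deposit $a$ at $x$ and halt, with $R=r$ and the empty trace. Assuming the lemma for $k$, we construct $P(k+1,x,a,r)$.

\medskip\noindent\emph{The targets.}
We begin by choosing an evenly spread set $V$ of extensions of $x$. Let $\rho=a/(4\nu(x))$. Choose $n_1>|x|$ with $\eps(n_1)\leq\min\{2^{-r},1/\rho\}$, so that
\begin{equation}\label{eqn:n1}
\ell(u)\geq r\quad\mbox{and}\quad\rho\nu(u)\leq c(u)\qquad\mbox{whenever }|u|\geq n_1.
\end{equation}
Choose $n_2>n_1$ such that $\eps(n_2)\leq\rho\nu(w)$ for all $w$ of length $n_1$.

For each $w$ of length $n_1$ above $x$, scan its extensions $v$ of length $n_2$ in lexicographic order, keeping two counters $S$ and $T$ that start at $0$. On reaching $v$, add $\rho\nu(v)$ to $T$. If now $S<T$, put $v$ into $V$ and add $c(v)$ to $S$. By (\ref{eqn:n1}), we have $S\geq T$ after every step.

Let $\sigma(u)$ be the weight of the members of $V$ above $u$. Suppose that $n_1\leq|u|\leq n_2$ and that $v$ is the last such member. We had $S\geq T$ when the scan entered $[u]$, and $S<T$ just before $v$ was selected. Hence $\sigma(u)<\rho\nu(u)+c(v)$. It follows that, for strings above $x$,
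\begin{align}
\rho\nu(w)\leq\sigma(w)&\leq2\rho\nu(w) &&\mbox{if }|w|=n_1,\label{eqn:even}\\
\sigma(u)&\leq2\Gamma c(u) &&\mbox{if }n_1\leq|u|\leq n_2.\label{eqn:sparse}
\end{align}
In particular, $V$ is nonempty and $c(V)\leq a/2$.

\medskip\noindent\emph{The remaining parameters.}
Let $\Lambda=2(k+1)\max_{v\in V}c(v)/\nu(v)$. Choose a rational $\delta>0$ with
\begin{equation}\label{eqn:delta}
\delta\leq\tfrac14\min_{v\in V}\nu(v)\qquad\mbox{and}\qquad3(k+1)\Lambda\delta\leq\min\{a,1\}.
\end{equation}
Choose $n_3>n_2$ with $\eps(n_3)\leq\delta$, and then $n_4>n_3$ with $2^{n_3+1}\eps(n_4)\leq\delta$. Call a string \emph{short} if its length is at most $n_3$, and \emph{long} otherwise. Let $N=2^{n_4}$, and define $r_0\geq r_1\geq\cdots\geq r_N\geq r$ backwards by
\[ r_N=\max\{\ell(u)\mid u\mbox{ is short}\},\qquad r_{i-1}=\max_{|y|=n_4}R(k,y,\Lambda\nu(y),r_i). \]
Set $R(k+1,x,a,r)=r_0$. None of these choices depends on the enumeration.

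\medskip\noindent\emph{The routine.}
At a given time, a short string $u$ is \emph{closed} if it is coded, or if $|u|\geq n_1$ and $u$ owns a cell of rank $\ell(u)$. A target $v\in V$ is \emph{blocked} if the closed strings cover at least a quarter of the $\nu$-measure of $[v]$. While some target is not blocked, take the first such $v$ and do the following.
\begin{itemize}
\item If this run, including its calls, has deposited at least $c(v)$ above $v$, wait until $v$ is dead.
\item Otherwise, choose a string $y$ of length $n_4$ above $v$ that has no closed prefix and has not been chosen before. If this is the $i$th such choice, put $y_i=y$ and call $P(k,y_i,\Lambda\nu(y_i),r_i)$.
\end{itemize}
When all targets are blocked, make a last deposit at $x$, if one is needed to bring the total up to $a/(k+2)$, and halt.

The required $y$ always exists. Each completed call has deposited at least $\Lambda\nu(y_i)/(k+1)$. Since less than $c(v)$ has been deposited above $v$, the strings already chosen cover less than half of $[v]$. The closed strings cover less than a quarter of it.

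There are at most $N$ calls. By (E2) and (\ref{eqn:delta}), the long coded strings never cover more than a quarter of a target. At least a quarter of a dead target is thus covered by short coded strings, so a dead target is blocked forever. Hence the loop waits at most once for each target. A run that does not halt must be stuck in one wait or in one call.

Let $\beta_0$ be the total deposited by the calls. Each call deposits at most $\Lambda\eps(n_4)$, and a call above $v$ starts only when less than $c(v)$ has been deposited there. Therefore
\[ \beta_0\leq c(V)+|V|\Lambda\eps(n_4)\leq a/2+\Lambda\delta\leq a. \]
This proves property~1. The first assertion of property~2 holds by construction.

\medskip\noindent\emph{The traces of the calls.}
Say that call $i$ is \emph{final} if, for some short $u$, it is the last call with $u\prefeq y_i$. There are fewer than $2^{n_3+1}$ final calls, so together they deposit at most $\Lambda\delta$. Say that call $i$ is \emph{spoiled} if the long strings that are ever coded cover at least half of $[y_i]$. By (E2), the spoiled calls together deposit at most $2\Lambda\delta$. The remaining calls are \emph{regular}.

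A regular call $i$ halts, because it is not the last call. When it halts, $y_i$ has no short coded prefix, since such a prefix would stay closed and make the call final. As the call is not spoiled, $y_i$ is not dead at that time. By induction the call has a trace $G_i$, with ranks in $[r_i,r_{i-1}]$, whose measure is at least $\gamma k$ times its total deposit.

These traces are disjoint. Suppose that $i<j$ and that a cell $J$ of $G_i$ meets a cell $I$ of $G_j$. Then $J\subseteq I$, because $r_i\geq r_{j-1}$. By (O2), $y_i$ and $y_j$ are comparable, which is impossible for distinct strings of the same length. So the union $G$ of the traces of the regular calls satisfies
\begin{equation}\label{eqn:old}
\mu(G)\geq\gamma k(\beta_0-3\Lambda\delta).
\end{equation}

If the run does not halt, then $\beta=\beta_0$, and (\ref{eqn:delta}) and (\ref{eqn:old}) give $\gamma k\beta\leq2$. The string required in property~3 is the target for which the run is waiting, or is supplied by the unfinished call. This proves property~3.

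\medskip\noindent\emph{The additional cells.}
Suppose that the run halts at time $t$ and that $x$ is not dead then. In this part, ``coded'' and ``closed'' refer to time $t$ unless we say otherwise. Call a string $w$ of length $n_1$ above $x$ \emph{good} if none of its proper prefixes is coded. The good strings cover more than half of $[x]$. By (\ref{eqn:even}), the targets above good strings have weight at least $\rho\nu(x)/2=a/8$.

Let $A$ be the set of closed strings that extend a good string and have no closed proper prefix. This is a prefix set. Every target $v$ above a good string is blocked. So either $v$ has a prefix in $A$, or its proper extensions in $A$ cover at least a quarter of $[v]$. A member $u$ of $A$ with $|u|\leq n_2$ accounts for targets of the first kind with total weight at most $2\Gamma c(u)$, by (\ref{eqn:sparse}). For a target $v$ of the second kind, the members of $A$ above $v$ have weight at least $c(v)/(4\Gamma)$, by (E1). Consequently
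\begin{equation}\label{eqn:new}
c(A)\geq\frac1{4\Gamma}\cdot\frac a8=2\gamma a.
\end{equation}

Each $u\in A$ owns a cell $I_u$ of rank $\ell(u)\in[r,r_N]$ at time $t$, by (O1) and the definition of closed. These cells are pairwise disjoint by (O2).

We claim that they are also disjoint from $G$. Suppose that $I_u$ meets a cell $J$ of $G_i$, which $y_i$ owned at a time $t'$ during call $i$. Then $J\subseteq I_u$, since $r_i\geq r_N$. By (O2), $u$ and $y_i$ are comparable, so $u\prefeq y_i$ because $u$ is short. By (O2) again, $u$ owns $I_u$ from $t'$ to $t$, and so is closed throughout that period. No later call is made above $u$. Thus call $i$ is final, a contradiction.

By (O1), $G\cup\bigcup_{u\in A}I_u$ is a trace of the run. By (\ref{eqn:delta}), (\ref{eqn:old}) and (\ref{eqn:new}), its measure is at least
\[ \gamma k(\beta_0-3\Lambda\delta)+2\gamma a\;\geq\;\gamma(k\beta_0+a)\;\geq\;\gamma(k+1)\max\Bigl\{\beta_0,\frac a{k+2}\Bigr\}\;=\;\gamma(k+1)\beta. \]
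This proves property~2.
\end{myproof}

\begin{lemma}\label{lem:cheap}
Given a threshold with its constant $\Gamma$, a string $x$ and a rational $b>0$, we can uniformly enumerate deposits with total at most $b$ such that the following holds. If $x$ never dies, then some proper extension $v$ of $x$ never dies and has at least $c(v)$ deposited above it.
\end{lemma}

\begin{myproof}
Choose $k\geq2$ with $\gamma(k-1)b\geq2$. Run $P(k,x,3/\gamma,0)$, cutting it off if its total is about to exceed $b$. Suppose that $x$ never dies. If the uncut run halted, it would have a trace of measure at least $3k/(k+1)>1$, which is impossible. So property~3 applies. It supplies $v$ and shows that the cutoff never occurs.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:main}]
Choose a threshold $\ell=f+O(1)$. By subtracting a constant from $\ell$, we may assume that $\nu(w)\leq c(w)/2$ for all $w$. For finite $F\subseteq\nums$, put
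\[ \ell_F(w)=\ell(w)+|\{n\in F\mid n\leq|w|\}|. \]
This is a threshold with constant $2^{|F|}\Gamma$. Let $Z_F$ be the set covered by the strings $w$ with $\Km(w)\leq\ell_F(w)$. By the Kraft inequality, $\nu(Z_\emptyset)\leq1/2$.

List all pairs $(x,F)$ effectively. For the $i$th pair, apply Lemma~\ref{lem:cheap} to $\ell_F$ and $x$ with $b=2^{-i}4^{-|F|}$, and multiply the resulting deposits by $4^{|F|}$. The total of all the deposits is finite. Spread each deposit uniformly over its cylinder, so that an amount $q$ at $y$ contributes $q\,\mu([w]\cap[y])/\mu(y)$ to $B(w)$. Then $B$ is a finite lower semicomputable measure, and
\[ d(w)=2^{f(w)}B(w) \]
is a constructive $\nu$-$\varphi$-gale for the original measure $\nu$.

We now choose $x_0\pref x_1\pref\cdots$ and $F_0\subseteq F_1\subseteq\cdots$ such that
\begin{equation}\label{eqn:invariant}
|F_j|=j\qquad\mbox{and}\qquad\nu([x_j]-Z_{F_j})>0.
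\end{equation}
Start with $x_0=\lambda$ and $F_0=\emptyset$. By (E2), adding a new number $n$ to $F_j$ enlarges $Z_{F_j}$ by measure at most $2^{j+1}\eps(n)$. For large $n$, the set $F_{j+1}=F_j\cup\{n\}$ therefore satisfies $\nu([x_j]-Z_{F_{j+1}})>0$. By the Lebesgue density theorem, $Z_{F_{j+1}}$ occupies less than half of $[x]$ for some $x$ above $x_j$. This $x$ never dies for the threshold $\ell_{F_{j+1}}$. Let $x_{j+1}$ be the string that Lemma~\ref{lem:cheap} supplies for the pair $(x,F_{j+1})$. It never dies, so (\ref{eqn:invariant}) holds for $j+1$. Moreover,
\[ B(x_{j+1})\geq4^{j+1}\,2^{-\ell_{F_{j+1}}(x_{j+1})}\geq2^{j+1}c(x_{j+1}). \]

Let $z$ be the limit of the $x_j$. The last inequality shows that $d$ succeeds on $z$. Any $w\pref z$ is a prefix of $x_j$ for all large $j$, and for these $j$ we have $\Km(w)>\ell_{F_j}(w)$ by (\ref{eqn:invariant}). Since $\bigcup_jF_j$ is infinite, $\Km(w)-\ell(w)\to\infty$ along $z$.
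\end{myproof}

\noindent{\bf Remark.} The hypothesis that $\nu$ is atomless cannot simply be dropped. List the eventually zero sequences effectively as $z_1,z_2,\ldots$, and let $\nu$ give mass $2^{-i}$ to $z_i$. For computable $0<s<1$, the function $\nu(w)^s$ is within a constant factor of the computable probability measure that gives $z_i$ mass proportional to $2^{-is}$. By Theorem~\ref{thm:classical}, conditions (a)--(d) coincide for this $\nu$ and the gauge $t^s$.

\section{Monotone Codes and Prefix Codes}

Where, then, does $\Km$-randomness lie? Lempp, Miller, Ng and Turetsky showed that $K-\KM$ tends to infinity along every sequence (see \cite{AK}). The next theorem is in the same spirit. It shows that (b) implies (c).

\begin{theorem}\label{thm:solovay}
Let $f\colon\strs\to\reals$ be any computable function. If $\Km(w)\geq f(w)-O(1)$ along $z$, then $K(w)-f(w)\to\infty$ along $z$.
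\end{theorem}

Here we take the side of the code. It will reserve cells and later reclaim the parts that it has not used.

\begin{lemma}\label{lem:allocate}
Let $\ell\colon\strs\to\ints$ be computable, and give each string $w$ the weight $c(w)=2^{-\ell(w)}$. For each $e\in\{0,\frac12,1,\frac32,\ldots\}$ there is an algorithm ${\cal A}_e$, uniform in $e$ and $\ell$, that takes a cell $O$ and a stream of distinct strings, called requests. It assigns to some of the requests $w$ a cell of rank $\ell(w)$ inside $O$, so that the following hold.
\begin{enumerate}
\item Strings whose cells intersect are comparable.
\item At every moment, $e$ times the measure of the union of the assigned cells is at most the weight of the requests received.
\item If the whole stream has weight less than $e\mu(O)$, then every sequence with infinitely many prefixes in the stream has a prefix that is assigned a cell.
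\end{enumerate}
\end{lemma}

\begin{myproof}
The algorithm ${\cal A}_0$ does nothing. The algorithm ${\cal A}_{e+1/2}$ works in phases. At the start of a phase, let $E$ be the part of $O$ outside all cells assigned so far, and choose $r$ such that $E$ is a union of cells of rank $r$. During this phase, requests $w$ with $\ell(w)<r$ are ignored. Some of the other requests become \emph{parents}, according to the following rules.
\begin{itemize}
\item A request that extends a parent of the current phase is passed to the oldest such parent.
\item Any other request $w$ becomes a parent, provided that the parents of this phase then have weight at most $\mu(E)$. By the Kraft--Chaitin theorem, we reserve for it a cell $I_w\subseteq E$ of rank $\ell(w)$, disjoint from the other cells reserved in this phase.
\item If that weight would exceed $\mu(E)$, we discard $w$, drop all parents and reservations, and begin a new phase. Assignments already made are kept.
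\end{itemize}
Until it is dropped, each parent $w$ runs ${\cal A}_e$ on the cell $I_w$ and the requests passed to it, and we adopt the assignments of that run. Let $p_w$ be the weight passed to $w$ so far. As soon as $p_w\geq(e-\frac12)c(w)$, we also assign $I_w$ to $w$.

Cells assigned in different phases, or through different parents, are disjoint. All strings assigned a cell through $w$ extend $w$. Property~1 follows by induction.

Let $m_w\leq c(w)$ be the measure of the union of the cells assigned through $w$, including $I_w$ if it has been assigned. We claim that
\[ (e+\tfrac12)\,m_w\leq p_w+c(w). \]
If $I_w$ has been assigned, this follows from the rule for assigning it. Otherwise it follows from $em_w\leq p_w$, which holds by induction. Each request becomes a parent or is passed to one at most once, so summing over all parents gives property~2.

Now suppose that the stream has weight $p<(e+\frac12)\mu(O)$. By property~2, every phase begins with $\mu(E)\geq\mu(O)-p/(e+\frac12)>0$. A completed phase receives weight greater than $\mu(E)$, so there is a last phase. Only finitely many requests are ignored in that phase, since each has weight greater than $2^{-r}$.

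Let $z$ have infinitely many prefixes in the stream. Some parent of the last phase is then a prefix of $z$. Let $w$ be the oldest one. All but finitely many of the requests along $z$ are passed to $w$. Either $w$ is eventually assigned $I_w$, or the stream passed to $w$ has weight at most $(e-\frac12)c(w)<e\mu(I_w)$ and induction applies. This proves property~3.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:solovay}]
Choose a computable integer-valued $\ell=f+O(1)$. Suppose that $K(w)-f(w)$ does not tend to infinity along $z$. Then for some $b\in\nums$, the c.e.\ set $W=\{w\mid K(w)\leq\ell(w)+b\}$ contains infinitely many prefixes of $z$. Also $\sum_{w\in W}2^{-\ell(w)}\leq2^b$.

For each $g\in\nums$, apply Lemma~\ref{lem:allocate} to the function $\ell-2g$ and the stream $W$, with $O=[\lambda]$ and $e=2^{b+2g+1}$. Whenever this run assigns $[p]$ to $w$, enumerate the pair $(0^g1p,w)$. These pairs form a single monotone code. By property~3, for every $g$ some $w\pref z$ satisfies $\Km(w)\leq\ell(w)-g+O(1)$, where the constant does not depend on $g$. Hence $\Km(w)-f(w)$ is not bounded below along $z$.
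\end{myproof}

The implication just proved is strict.

\begin{theorem}\label{thm:strict}
Let $\nu$ be a positive, atomless, computable probability measure, and let $\varphi$ be a nonlinear gauge. Some Solovay random sequence is not $\Km$-random.
\end{theorem}

We need a local form, for general thresholds, of Reimann and Stephan's separation of (c) from (d).

\begin{lemma}\label{lem:local}
Let $\ell$ be a threshold, let $D$ be a c.e.\ set of finite weight, and let $Z$ be the set covered by $D$. If $\nu([x]-Z)>0$, then there is a $z\in[x]$ such that $\nu([w]-Z)>0$ for all $w\pref z$, and $K(w)\leq\ell(w)+O(1)$ for infinitely many $w\pref z$.
\end{lemma}

\begin{myproof}
In this proof a string $v$ is \emph{dead} once the enumerated part of $D$ covers at least half of the $\nu$-measure of $[v]$. Extending $x$ by the density theorem, we may assume that $x$ never dies. Fix a positive integer $C\geq c(D)$. Compute lengths $|x|=n_0<n_1<\cdots$ such that
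\[ \eps(n_{i+1})\leq\min\{c(v)/2,\ \nu(v)/(4C)\}\qquad\mbox{whenever }|v|=n_i. \]
At each time, define a chain by letting $v_0=x$ and letting $v_{i+1}$ be the lexicographically first extension of $v_i$ of length $n_{i+1}$ that is not dead. Such an extension exists by averaging. By induction on $i$, each $v_i$ settles on a string that never dies. These strings define a sequence $z$, all of whose prefixes satisfy $\nu([w]-Z)>0$.

Let $W$ be the c.e.\ set of strings that ever belong to the chain. By the Kraft--Chaitin theorem, it suffices to show that $c(W)<\infty$. Weights at least halve at each step along a chain, so the prefixes of $z$ in $W$ have weight at most $2c(x)$. Whenever the chain changes, let $v$ be its shortest member that is dropped, say of length $n_i$. Then $v$ has just died, and the dropped members have weight at most $2c(v)$. Each string plays the role of $v$ at most once. There are two cases.

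In the first case, a prefix $u$ of $v$ has just entered $D$. Then $c(v)\leq\Gamma c(u)$, and each $u$ is used in this way at most once.

In the second case, proper extensions of $v$ in $D$ cover at least half of $[v]$. Those longer than $n_{i+1}$ cover measure at most $C\eps(n_{i+1})\leq\nu(v)/4$. By (E1), those with lengths in $(n_i,n_{i+1}]$ have weight at least $c(v)/(4\Gamma)$. Each of them determines $i$ and $v$, so it too is used in this way at most once.

Altogether, $c(W)\leq2c(x)+10\Gamma C$.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:strict}]
Take $\ell$ and $\ell_F$ as in the proof of Theorem~\ref{thm:main}, but now let $Z_F$ be the set covered by $D_F=\{w\mid K(w)\leq\ell_F(w)\}$. Note that $c(D_F)\leq2^{|F|}$. We again construct $x_j$ and $F_j$ satisfying (\ref{eqn:invariant}), starting with $\lambda$ and $\emptyset$.

As before, (E2) gives $F_{j+1}$ with $\nu([x_j]-Z_{F_{j+1}})>0$. Apply Lemma~\ref{lem:local} to $\ell$, $D_{F_{j+1}}$ and $x_j$. By Theorem~\ref{thm:solovay}, $\Km-\ell$ is not bounded below along the resulting sequence. Let $x_{j+1}$ be a prefix of that sequence, longer than $x_j$, with $\Km(x_{j+1})\leq\ell(x_{j+1})-j$. The lemma ensures that (\ref{eqn:invariant}) still holds.

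The limit of the $x_j$ is not $\Km$-random. By (\ref{eqn:invariant}), $K(w)-\ell(w)\to\infty$ along it.
\end{myproof}

\begin{corollary}\label{cor:dichotomy}
Let $\nu$ be a positive, atomless, computable probability measure, and let $\varphi$ be a gauge. Then
\[ \mbox{strongly random}\;\Rightarrow\;\Km\mbox{-random}\;\Rightarrow\;\mbox{Solovay random}\;\Rightarrow\;\mbox{weakly random}. \]
If $\varphi$ is linear, all three implications reverse. Otherwise none of them does.
\end{corollary}

\begin{myproof}
The first implication was noted after Definition~\ref{def:notions}, the second is Theorem~\ref{thm:solovay}, and the third is immediate. The linear case is Theorem~\ref{thm:classical}. For nonlinear $\varphi$, the three separations are given by Theorem~\ref{thm:main}, by Theorem~\ref{thm:strict}, and by Lemma~\ref{lem:local} applied to $D_\emptyset$ and $\lambda$.
\end{myproof}

\begin{corollary}
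For every computable $0<s<1$, a constructive $s$-gale succeeds on a sequence along which $\Km(w)-s|w|\to\infty$. Along this sequence, $\KM(w)-s|w|$ is not bounded below.
\end{corollary}

\section{Further Research}

How fast can $\Km(w)-s|w|$ grow along a sequence on which a constructive $s$-gale succeeds? It cannot eventually exceed $(1+\eta)\log|w|$ for any $\eta>0$, by \cite[Theorem 3.6]{HHSY}. Our proof gives no explicit rate. Perhaps Day's refinement \cite{Day} of G\'acs's strategy can be adapted to give a multiple of $\log\log|w|$.

The remark in Section~3 shows that atoms can make all four notions coincide. For which computable measures with atoms does Theorem~\ref{thm:main} remain true? Is it enough that the measure is not purely atomic?

Finally, Theorem~\ref{thm:solovay} compares $K$ with computable lower bounds on $\Km$. Does $K(w)-\Km(w)$ itself tend to infinity along every sequence? This would follow if Lemma~\ref{lem:allocate} could be made to serve all but finitely many of the requests along each sequence.

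\end{document}
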